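# Portfolio optimization under arbitrary convex constraints via calibrated projection

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variance minimization over an arbitrary closed convex set of portfolios when returns to $p$ securities follow a latent model with $q$ pervasive factors, the number $n>q$ of observations is fixed, and $p\to\infty$. We construct a single portfolio rule for all such problems. Suppose that specific returns are Gaussian, with bounded covariance and average variance $\delta^2$. Then the systematic volatility of the rule, measured with the realized factor returns, asymptotically exceeds that of any diversified feasible portfolio $w$ by at most $\frac12\delta\sqrt{p/n}\,|w|$. A finer formula gives an explicit condition under which the true variance is of order $1/p$. The formula, the constant $\frac12$ and, for one factor, the condition are sharp in the worst case over constraint sets. A variant that holds out $q$ observations needs no Gaussian assumption. With homogeneous Gaussian noise, the rule is also asymptotically Bayes optimal in two settings: Gaussian loadings with any uniformly diversified constraint set, and capped long-only portfolios in a one-factor market with i.i.d. loadings of finite variance.

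**Keywords** portfolio optimization · convex constraints · high dimension · James-Stein · minimax

**Mathematics Subject Classification (2020)** 91G10 · 62H25 · 62C20

## 1 Introduction

Inequality constraints have been part of portfolio selection since Markowitz [16] excluded short positions in 1952. A modern minimum variance fund also caps its positions and bounds its sector weights, so it has more constraints than securities. Its covariance matrix, meanwhile, must be estimated from a short history.

Goldberg, Gurdogan and Kercheval [6] showed that a short history can be enough. They consider a one-factor market with a fixed number $n$ of observations and finitely many linear equality constraints. Their James-Stein for eigenvectors (JSE) estimate shrinks the leading sample eigenvector toward the constraint gradients. It drives the true variance of the optimized portfolio to zero as the number $p$ of securities grows.

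The fund that motivates their article is long-only and has position limits, which places it outside their theorem. The obstacle is that JSE rests on laws of large numbers for fixed constraint vectors. With inequalities, the number of binding constraints can be of order $p$, and estimation noise decides which ones bind. We ask how much of the best feasible risk reduction can be obtained from $n$ observations when the constraint set is convex but otherwise arbitrary.

We work with $q<n$ pervasive latent factors and a bounded specific covariance matrix, and we make four contributions.

The first is a portfolio $w^{\rm CP}$, defined for every closed convex set $K$. It is built by projecting combinations of the observed return vectors onto $K$. The exposure of each projection is then measured on the part of the data that the projection did not use. Let $s(w)$ be the systematic volatility of $w$ over the sample period, and let $\delta^2$ be the average specific variance. For Gaussian specific returns we prove that

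$$s(w^{\rm CP})\le s(w)+\tfrac12\,\delta\sqrt{p/n}\;|w|+o_P(1)\tag{1}$$

for every $w\in K$ of norm $O(p^{-1/2})$, even one chosen with knowledge of the true loadings. The bound does not depend on the number of constraints, the shape of $K$ or the number of factors. Without the Gaussian assumption, a moment condition gives the corresponding bound after $q$ observations are held out.

The second is a finer formula, given in Theorem 1. It yields an explicit margin by which feasible portfolios should be able to over-hedge the factors. When that margin is available, the true variance of $w^{\rm CP}$ is $O_P(1/p)$.

The third is a converse. Theorem 2 shows that the formula is the exact minimax value in the Gaussian model, where the worst case is taken over constraint sets containing a portfolio of given exposure and norm. The extremal sets are polytopes built from spherical codes. Consequently the constant $\frac12$ in (1) cannot be reduced, and in a one-factor market the margin for vanishing variance cannot be weakened.

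The fourth concerns individual constraint sets, under homogeneous Gaussian noise. If loadings are Gaussian, no rule asymptotically has lower systematic volatility than $w^{\rm CP}$ on any uniformly diversified $K$. The same holds for capped long-only portfolios in a one-factor market with i.i.d. betas from any finite-variance law. For the latter problem, supplying the JSE covariance matrix to an optimizer can leave a positive limiting variance where $w^{\rm CP}$ achieves $O_P(1/p)$.

Section 2 reviews related work. Section 3 states the problem and the prescription, and Section 4 contains the theorems. Section 5 evaluates the formulas, Section 6 concludes, and the proofs are in Section 7.

## 2 Financial and statistical context

### 2.1 Eigenvector shrinkage

The correction of sample eigenvectors for use in optimization, with $n$ fixed, originates with Goldberg, Papanicolaou and Shkolnik [8]. Its James-Stein form appears in [22] and [7], and [6] adapts it to several equality constraints. Recent articles [2, 20] study the error of sample eigenvectors and its reduction with several factors.

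Gurdogan and Shkolnik [12] obtain vanishing variance with several factors and one equality constraint. They name inequality constraints and rates of convergence as open directions, and they point to central limit theorems of Lee and Shkolnik for the one-factor estimator. The articles [6] and [12] are the closest antecedents of this one. Their moment and independence assumptions are weaker than ours in some respects.

### 2.2 Inequality constraints

Jagannathan and Ma [13] interpret a ban on short sales as covariance shrinkage. Fan, Zhang and Yu [5] bound the excess risk under a gross exposure constraint by the entrywise error of the covariance estimate, which does not vanish when $n$ is fixed. The composition of the long-only minimum variance portfolio for a given factor covariance matrix is described in [3, 9, 14]. Our subject is the risk that is attainable when the loadings are unknown.

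### 2.3 Optimizing a noisy linear objective

Reducing an exposure in a known direction is a linear program with a noisy objective. Gupta and Rusmevichientong [11] and Gupta, Huang and Rusmevichientong [10] treat such programs by removing the in-sample bias of each policy in a class and selecting the best. We borrow this plan.

Yang and Yuan [23] identify the minimax regret for a compact feasible set, up to constants, with its Gaussian width, and find exact local constants in fixed dimension. Neykov [18] finds minimax rates for the related problem of estimating a mean that lies in a convex set. Our bound depends on a comparison portfolio and not on the size of the set, and it is exact in the high-dimensional worst case. In addition, our factor returns and noise covariance are unknown.

### 2.4 Data splitting and spherical codes

Splitting a Gaussian observation into independent parts for selection and for evaluation is an established device [15, 19]. Our converse uses the random spherical codes of Shannon [21]. It was suggested by the fact that linear estimation of a random codeword is asymptotically optimal at rates above capacity; see Merhav, Guo and Shamai [17]. We prove the version that we need.

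## 3 The optimization problem and a projection prescription

### 3.1 Convex strategies

A *strategy* is a nonempty closed convex set $K\subset\mathbb R^p$ that does not depend on the data. The investor would like to solve

$$\min_{w\in K}\ \mathcal V(w),\qquad \mathcal V(w)=w^\top\Sigma w,\tag{2}$$

where $\Sigma$ is the unknown covariance matrix of returns. Bans on short sales and limits on positions, sectors, leverage and turnover all give sets of this kind.

We single out a fixed number $k\ge0$ of equality constraints $C^\top w=a$ that hold on $K$. The usual example is full investment, $e^\top w=1$, with $e=(1,\dots,1)^\top$. Let $P$ be the orthogonal projection onto $\mathrm{col}(C)^\perp$, and let $w_0$ be the shortest solution of $C^\top w=a$. Then $w=w_0+Pw$ on $K$. If $k=0$, we take $P=I$ and $w_0=0$.

The data are a $p\times n$ matrix $Y$ of returns. The number $q<n$ of factors is known.

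### 3.2 The calibrated projection portfolio

Enumerate the nonzero rational vectors of $\mathbb R^n$ as $t_1,t_2,\dots$, and call them *probes*. In dimension $p$ we use the first $J_p$ probes, where $J_p\to\infty$ at any rate.

**Step 1: project.** Let $w_j=\mathrm{Proj}_K(Yt_j/p)$ be the point of $K$ nearest to $Yt_j/p$.

**Step 2: measure.** Define an $n\times n$ orthogonal projection $Q_j$ in one of two ways.

- In the *Gaussian version*, $Q_j=I-t_jt_j^\top/|t_j|^2$.
- In the *holdout version*, $Q_j$ projects onto the coordinates at which $t_j$ is zero.

Let the columns of $\hat U$ be $q$ leading orthonormal eigenvectors of $Y^\top Y$. Let $\sigma_j$ be the smallest singular value of the $n\times q$ matrix $Q_j\hat U$, and discard $j$ if $\sigma_j=0$. For the remaining $j$, set

$$\hat u_j=n^{-1/2}(Q_j\hat U)^\dagger Q_jY^\top w_j,\qquad \kappa_j=\frac{j\sqrt p\,|w_j|}{\sigma_j},\tag{3}$$

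where $\dagger$ denotes the pseudo-inverse.

**Step 3: combine.** Choose weights $\lambda_j\ge0$ with sum one that minimize

$$\Big|\sum_j\lambda_j\hat u_j\Big|+\frac1{\sqrt p}\sum_j\lambda_j\kappa_j^2 .\tag{4}$$

The *calibrated projection* portfolio is $w^{\rm CP}=\sum_j\lambda_jw_j\in K$. If all probes are discarded, we take $w^{\rm CP}=\mathrm{Proj}_K(0)$.

The vector $\hat u_j$ regresses the sample returns of $w_j$ on the estimated factor returns, after $Q_j$ removes the directions in time that were used to build $w_j$. The second term of (4) penalizes unreliable measurements. The computation consists of $J_p$ projections and one second-order cone program.

### 3.3 Relation to JSE

Suppose that $q=1$ and $K=\{C^\top w=a\}$, and let $h$ be the leading sample eigenvector. By formula (130) of [6], the PCA and JSE portfolios are both of the form $w_0+cPh=\mathrm{Proj}_K(ch)$. They differ only in the scalar $c$, and JSE selects a value at which the true exposure vanishes asymptotically.

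Step 1 extends this family of portfolios to any $K$. Steps 2 and 3 take the place of the shrinkage constant.

## 4 Calibrated projection is minimax over convex strategies

### 4.1 A factor model of returns and standing assumptions

As in [6], expected returns are known and have been subtracted. The data follow

$$Y=BX^\top+Z.\tag{5}$$

Here $B$ is the $p\times q$ matrix of loadings, $X$ is the $n\times q$ matrix of factor returns, and $Z$ contains the specific returns. Only $Y$ is observed.

We take $X$ to have rank $q$ and to be independent of $Z$, and we condition on it. A change of basis for the factors then gives $X^\top X=nI$. Limits are taken as $p\to\infty$ with $n$, $q$, $k$ and $X$ fixed.

**Standing Assumptions.**

**A1.** The eigenvalues of $B^\top B/p$ remain in a compact subset of $(0,\infty)$.

**A2.** The columns of $Z$ are independent copies of a mean-zero vector $z$ with covariance $\Omega$. The operator norm $\|\Omega\|$ is bounded, $\delta^2=\mathrm{tr}(\Omega)/p$ is bounded away from zero, and $\mathrm{Var}(|z|^2)=O(p)$.

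**A3.** The strategy $K$ contains a portfolio of norm $O(p^{-1/2})$.

Specific returns may be correlated and have unequal variances. The last condition in A2 is automatic for Gaussian $z$, and it holds for independent entries with bounded fourth moments. We call a sequence of portfolios *diversified* if its norm is $O(p^{-1/2})$.

Each version of the rule requires one further assumption, which determines a set $S$ of training dates. Write $X_S$ for the corresponding rows of $X$.

**A4.** For the Gaussian version, $z$ is Gaussian and $S=\{1,\dots,n\}$. For the holdout version, $S$ is any set of dates such that $X_S$ and $X_{S^c}$ both have rank $q$.

For $X$ in general position and $n\ge2q$, any $q$ dates may be held out. The rule does not take $S$ as an input, so its guarantees hold for the best choice of $S$.

Let $\Sigma_f$ be the positive definite factor covariance matrix in our basis. Then

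$$\mathcal V(w)=(B^\top w)^\top\Sigma_f(B^\top w)+w^\top\Omega w .$$

We call $B^\top w$ the *exposure* of $w$, and

$$s(w)=|B^\top w|=|XB^\top w|/\sqrt n$$

its *systematic volatility*. This is the root mean square of the factor component of its return over the sample period.

For $q=1$, the true factor variance is exactly $\Sigma_fs(w)^2$, so comparisons of $s$ are comparisons of true factor risk. For $q>1$, the two agree up to factors given by the eigenvalues of $\Sigma_f$. Using $s$ separates the estimation of $B$ from the classical $q$-dimensional problem of estimating $\Sigma_f$.

### 4.2 Exposures can be measured after optimization

Call a probe $t_j$ *valid* if $Q_jX$ has rank $q$. In the Gaussian version this means $t_j\notin\mathrm{col}(X)$. In the holdout version, every probe supported in $S$ is valid. In both cases, the valid probes supported in $S$ are dense in $\mathbb R^S$.

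**Proposition 1** *Assume A1–A4. For every fixed nonempty finite set $\mathcal J$ of indices of valid probes,*

$$s(w^{\rm CP})+|w^{\rm CP}|\le\min\big\{s(w):w\in\mathrm{conv}\{w_j:j\in\mathcal J\}\big\}+O_P(p^{-1/2}).$$

*Moreover, $|w^{\rm CP}|=O_P(p^{-1/4})$, so the specific variance of $w^{\rm CP}$ tends to zero in probability.*

It remains to determine which exposures the projections can reach.

### 4.3 The price of estimation

Define the $q\times q$ matrices

$$G=\frac{B^\top PB}{p},\qquad T=\delta^2(X_S^\top X_S)^{-1},\qquad H=G+T,$$

$$A=G-GH^{-1}G=T-TH^{-1}T.$$

The matrix $G$ is the dispersion of the loadings away from the equality constraints, and $T$ measures the noise in their estimates. In the Gaussian version,

$$T=\tau^2I,\qquad \tau=\delta/\sqrt n .$$

We write $|\theta|_A=(\theta^\top A\theta)^{1/2}$, and similarly for other matrices.

**Definition 1** For $w\in K$, let

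$$v=B^\top Pw,\qquad R=\sqrt p\,|Pw|,\qquad D=(R^2-v^\top H^{-1}v)^{1/2}.$$

For a unit vector $\theta\in\mathbb R^q$, the *price of estimation* and the *guaranteed exposure* are

$$\Delta(\theta,w)=\tfrac12\big(D\,|\theta|_A-\theta^\top TH^{-1}v\big),\qquad F(\theta,w)=\theta^\top B^\top w+\Delta(\theta,w).\tag{6}$$

The number $D$ is real because the eigenvalues of $H^{-1}G$ are at most one. Note that $F$ depends on $K$ only through $P$ and the single portfolio $w$.

**Theorem 1** *Assume A1–A4. Fix $L$ such that $K^L=\{w\in K:\sqrt p\,|w|\le L\}$ is nonempty for large $p$, and let*

$$\Gamma_p=\max_{|\theta|=1}\ \min_{w\in K^L}F(\theta,w).$$

*Then*

$$s(w^{\rm CP})\le\max(\Gamma_p,0)+o_P(1).\tag{7}$$

*If $\limsup_p\Gamma_p<0$, then $\mathcal V(w^{\rm CP})=O_P(1/p)$.*

The rule uses none of $L$, $G$, $T$ or the minimizing portfolios. The order $1/p$ is the best possible for fully invested strategies when the eigenvalues of $\Omega$ are bounded below, since then $\mathcal V(w)\ge\lambda_{\min}(\Omega)/p$ throughout $K$.

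**Corollary 1** *Assume A1–A4. For every deterministic diversified sequence $w\in K$, which may depend on $B$,*

$$s(w^{\rm CP})\le\max_{|\theta|=1}F(\theta,w)+o_P(1)\le s(w)+\tfrac12\|T\|^{1/2}\sqrt p\,|Pw|+o_P(1).\tag{8}$$

In the Gaussian version, this implies (1). In the holdout version with one factor and nonzero factor returns, we may hold out the date with the smallest absolute factor return. Then $T\le\delta^2/(n-1)$, and (1) holds with $n-1$ in place of $n$.

**Corollary 2** *Assume A1–A4. If $K=\{C^\top w=a\}$ and $\liminf_p\lambda_{\min}(G)>0$, then $\mathcal V(w^{\rm CP})=O_P(1/p)$.*

This explains why vanishing variance is available in [6] and [12]. Equality constraints allow unlimited over-hedging, so the price of estimation can always be paid.

### 4.4 No rule has a better guarantee

A *rule* is any measurable, possibly randomized, map from $Y$ to $K$. In the next theorem, it may use $X$, $\delta$ and the list of candidate markets.

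A *profile* is a quadruple $(u_0,G,v,R)$ with $u_0,v\in\mathbb R^q$, $G$ positive definite and $R\ge|v|_{G^{-1}}$. A pair $(B,w)$ has this profile if $B^\top w_0=u_0$ and the quantities $G,v,R$ of Section 4.3 take the given values. For given $T$, the profile determines $F(\theta,w)$, which we then write as $F(\theta)$.

**Theorem 2** *Let the entries of $Z$ be independent $N(0,\delta^2)$, with $\delta$ fixed, and let $T=\tau^2I$, $C=e$ and $a=1$. Fix a profile and a unit vector $\theta$. For all large $p$, there are a polytope $K$ of fully invested portfolios and loading matrices $B_1,\dots,B_N$, with $N=N_p$, that satisfy A1 and A3 and have the following properties.*

1. *For each $i$, there is $w\in K$ such that $(B_i,w)$ has the given profile.*
2. *For every $\varepsilon>0$,*

$$\sup_{\text{rules }\tilde w}\ \frac1N\sum_{i=1}^N\mathbb P_{B_i}\big(\theta^\top B_i^\top\tilde w\le F(\theta)-\varepsilon\big)\longrightarrow0 .\tag{9}$$

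*If $K$ is replaced by $\mathrm{conv}(K\cup\{e/p\})$, then (9) holds with $\min\{F(\theta),\theta^\top u_0\}$ in place of $F(\theta)$.*

Since $s(\tilde w)\ge\theta^\top B^\top\tilde w$, Theorem 2 matches the first inequality of (8). For every profile, therefore, **the minimax systematic volatility over convex strategies and markets with that profile is asymptotically $\max_{|\theta|=1}F(\theta)$, and $w^{\rm CP}$ attains it for all profiles at once.**

For example, take $G=\tau^2I$, $u_0=\tau R\theta$ and $v=-\tau R\theta$. The comparison portfolio has zero exposure and true variance $\delta^2(1+R^2)/p$, while $F(\theta)=\tau R/2$. So the constant $\frac12$ in (8) is optimal for all $n>q$. Because $\sqrt p\,|w|=\sqrt{1+R^2}$, taking $R$ large shows that it is also optimal in (1).

With one factor, the two theorems give an explicit threshold. Write $v=-cR\sqrt G$, so that $c$ is the cosine of the angle between the tilt $Pw$ and the ideal hedge $-PB$. Set

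$$\phi^2=\frac G{\tau^2},\qquad\psi^2=\frac{\phi^2}{1+\phi^2},\qquad g(c)=\frac12\Big[(1+\psi^2)c-\sqrt{(1-\psi^2)(1-\psi^2c^2)}\Big].\tag{10}$$

Our $\phi^2$ corresponds to $\phi_\infty^2\sin^2\Theta$ in [6].

**Corollary 3** *Let $q=1$, $C=e$ and $a=1$, and use the Gaussian version. Fix $\delta,u_0,G,R>0$ and $c\in[-1,1]$. Consider the markets and strategies satisfying A1–A4 for which $K$ contains $e/p$ and a portfolio with profile $(u_0,G,-cR\sqrt G,R)$.*

1. *If $R\sqrt G\,g(c)>u_0$, then $\mathcal V(w^{\rm CP})=O_P(1/p)$ for all of them.*
2. *If $R\sqrt G\,g(c)<u_0$, there is a sequence of such strategies on which every rule, in some sequence of such markets, has true variance bounded away from zero with probability tending to one.*

An investor who knows $B$ needs only $R\sqrt G\,c\ge u_0$. In the worst case, estimation thus replaces $c$ by $g(c)$. A perfectly aligned tilt retains the fraction $g(1)=\psi^2$ of its effect. A tilt guarantees some reduction of exposure exactly when

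$$c>(1+4\phi^2)^{-1/2}.\tag{11}$$

### 4.5 Optimality for individual strategies

The polytopes of Theorem 2 are designed to be difficult, and a given strategy may be easier. We next show that $w^{\rm CP}$ is optimal strategy by strategy in two models with random loadings.

**Theorem 3** *Let the entries of $Z$ be independent $N(0,\delta^2)$, with $\delta$ fixed. Let $B$ be random and independent of $Z$, and use the Gaussian version. Assume one of the following.*

*(a) The strategy $K$ satisfies $\sup_{w\in K}\sqrt p\,|w|\le L$ for a fixed $L$. The rows of $B-B_0$ are independent $N(0,G_0)$, where $G_0$ is fixed and positive definite. The matrix $B_0$ is deterministic, has columns in $\mathrm{col}(C)$, and satisfies $\|B_0\|=O(\sqrt p)$.*

*(b) There is one factor, and the loadings are independent copies of a nonconstant random variable $\beta$ of finite variance. The strategy is*

$$K=\{w:e^\top w=1,\ 0\le w_i\le1/m\},$$

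*where $m$ is an integer and $m/p\to\alpha\in(0,1)$.*

*Then $s(w^{\rm CP})\le s(\tilde w)+o_P(1)$ for every rule $\tilde w$, even one that knows $X$, $\delta$ and the law of $B$.*

*In case (b), let $y$ be the sum of $\beta$ and an independent $N(0,\tau^2)$ variable, with quantiles $y_\alpha$. Set*

$$\beta_-=E[\beta\mid y\le y_\alpha],\qquad\beta_+=E[\beta\mid y\ge y_{1-\alpha}].$$

*Then $s(w^{\rm CP})\to\mathrm{dist}(0,[\beta_-,\beta_+])$ in probability. If $\beta_-<0<\beta_+$, then $\mathcal V(w^{\rm CP})=O_P(1/p)$.*

The obvious alternative is to solve (2) with the covariance estimate $\Sigma^{\rm JSE}$ of [6], using the shrinkage target $e$. Denote the resulting portfolio by $w^{\rm JSE}$.

**Proposition 2** *In case (b), there are a law for $\beta$ and a value of $\alpha$ such that $\mathcal V(w^{\rm JSE})$ converges in probability to a positive constant, while $\mathcal V(w^{\rm CP})=O_P(1/p)$.*

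## 5 Numerical examples

Table 1 evaluates the limiting formulas; it does not report simulations. We take realized factor volatility 16% and specific volatility 60%, following the calibration in [6]. Betas are distributed as $N(1,0.4^2)$, as in [14]. Thus $u_0=0.16$ and $\sqrt G=0.064$.

| $n$ | $\tau/2$ | $\psi^2$ | threshold (11) | $R$ needed to hedge, $c=1$ | lowest long-only beta, $\alpha=0.1$ |
|---|---|---|---|---|---|
| 24 | 6.1% | 0.21 | 0.69 | 11.7 | 0.67 |
| 60 | 3.9% | 0.41 | 0.52 | 6.2 | 0.55 |
| 250 | 1.9% | 0.74 | 0.28 | 3.4 | 0.40 |
| $B$ known | 0 | 1 | 0 | 2.5 | 0.30 |

Table 1: Worst-case quantities from Corollaries 1 and 3 and, in the last column, the exact value $\beta_-/0.16$ from Theorem 3.

Consider a long-only investor whose positions are capped at ten times equal weight. With known loadings, she could reach a beta of 0.30. With 24 observations, the lowest limiting beta that any method can reach is 0.67, and $w^{\rm CP}$ reaches it.

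## 6 Conclusion

With a fixed number of observations, a convex constraint set can contain a well-hedged portfolio that no method is able to find. Formula (6) gives the exact worst-case loss for Gaussian specific returns, and calibrated projection attains it without knowledge of the market parameters. When feasible portfolios can over-hedge by more than this loss, variance of order $1/p$ remains attainable.

Several questions remain open. The extremal polytopes have exponentially many vertices, and the minimax value for a prescribed strategy may be smaller. We do not know whether non-Gaussian specific returns force any observations to be held out. We have not optimized the constant in $O_P(1/p)$. Finally, the probes and the penalty in (4) were chosen for the asymptotic theory and would need tuning at realistic $p$.

## 7 Appendix: Proofs

Throughout, $c_0$ denotes a positive constant that may change from line to line. It does not depend on $p$ or on the auxiliary parameters $\varepsilon$, $\eta$ and $r$. "With high probability" means with probability tending to one.

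### 7.1 Lemmas

**Lemma 1** *Assume A1 and A2, and let $U=X/\sqrt n$. Then $Z^\top B/p$, $Z^\top PB/p$, $Z^\top Z/p-\delta^2I$ and $Z^\top PZ/p-\delta^2I$ are $O_P(p^{-1/2})$. So is $Z^\top Pw$ for deterministic diversified $w$. Moreover, $\|Y\|\le c_0\sqrt p$ with high probability, and there is a random orthogonal $q\times q$ matrix $O$ such that $\|U-\hat UO\|=O_P(p^{-1/2})$.*

*Proof.* For deterministic $x$, we have $E|Z^\top x|^2\le n\|\Omega\||x|^2$. This handles the terms that are linear in $Z$.

The off-diagonal entries of $Z^\top Z$ have mean zero and variance $\mathrm{tr}(\Omega^2)=O(p)$. The diagonal entries have mean $p\delta^2$ and variance $O(p)$. Also, $E\|(I-P)Z\|_F^2\le nk\|\Omega\|$. This handles the quadratic terms, and gives

$$Y^\top Y/p=X(B^\top B/p)X^\top+\delta^2I+O_P(p^{-1/2}).\tag{12}$$

The bound on $\|Y\|$ follows. The deterministic matrix in (12) has leading eigenspace $\mathrm{col}(U)$, and its $q$th eigengap is bounded below by A1. By the Davis–Kahan theorem [24, Theorem 2], $\min_O\|U-\hat UO\|_F$ is at most $2^{3/2}$ times the Frobenius norm of the perturbation divided by this gap. □

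The next lemma rests on a classical fact. The projection of a point $x$ onto a convex set containing $w$ lies in the ball with diameter $[x,w]$.

**Lemma 2** *Assume A1–A4 and fix $L$. For each $p$, let $\theta$ be a deterministic unit vector and $w$ a deterministic point of $K^L$. There is a deterministic $t^*\in\mathbb R^S$ with $|t^*|\le c_0$ such that, uniformly for $t$ in bounded sets,*

$$\theta^\top B^\top\mathrm{Proj}_K(Yt/p)\le F(\theta,w)+c_0|t-t^*|+o_P(1).$$

*The constant $c_0$ does not depend on $\theta$ or $w$.*

*Proof.* Put $x=Yt/p$ and $w_t=\mathrm{Proj}_K(x)$. The projection satisfies [1, Theorem 3.16]

$$\langle x-w_t,\,w-w_t\rangle\le0 .\tag{13}$$

Since $w-w_t$ lies in the range of $P$, this is equivalent to

$$\big|Pw_t-\tfrac12P(w+x)\big|\le\tfrac12|P(w-x)| .$$

Let $u_0=B^\top w_0$. Taking the inner product with $PB\theta$, which has norm $\sqrt p\,|\theta|_G$, gives

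$$\theta^\top B^\top w_t\le\theta^\top u_0+\tfrac12\theta^\top B^\top P(w+x)+\tfrac12|\theta|_G\sqrt p\,|P(w-x)| .$$

Write $d=X^\top t$. By Lemma 1, the right side equals $\Phi(t)+o_P(1)$ uniformly on bounded sets, where

$$\Phi(t)=\theta^\top u_0+\tfrac12\theta^\top(v+Gd)+\tfrac12|\theta|_G\big(R^2-2d^\top v+d^\top Gd+\delta^2|t|^2\big)^{1/2}.$$

The square root is the Euclidean norm of $(\sqrt p\,Pw-PBX^\top t/\sqrt p,\ \delta t)$. Hence $\Phi$ is $c_0$-Lipschitz, and it suffices to find a bounded $t^*$ with $\Phi(t^*)=F(\theta,w)$.

Given $d\in\mathbb R^q$, the vector $t=X_S(X_S^\top X_S)^{-1}d\in\mathbb R^S$ satisfies $X^\top t=d$ and $\delta^2|t|^2=d^\top Td$. For this $t$, the expression under the square root is $D^2+|d-H^{-1}v|_H^2$. Let $t^*$ correspond to

$$d=H^{-1}\Big(v-\frac{D}{|\theta|_A}G\theta\Big),$$

where the second term is omitted if $|\theta|_A=0$. We have

$$A=G^{1/2}(I+G^{1/2}T^{-1}G^{1/2})^{-1}G^{1/2}\succeq G/c_0 ,$$

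so $|G\theta|\le c_0|\theta|_A$. As $D$, $v$ and $H^{-1}$ are bounded, so is $t^*$.

Let $\gamma^2=\theta^\top GH^{-1}G\theta$, so that $|\theta|_G^2=|\theta|_A^2+\gamma^2$. If $|\theta|_A>0$, the square root at $t^*$ equals $D|\theta|_G/|\theta|_A$. Therefore

$$\Phi(t^*)=\theta^\top u_0+\tfrac12\Big(\theta^\top v+\theta^\top GH^{-1}v+\frac{D(|\theta|_G^2-\gamma^2)}{|\theta|_A}\Big).$$

Since $GH^{-1}=I-TH^{-1}$, this equals

$$\theta^\top u_0+\tfrac12\big(\theta^\top v+\theta^\top GH^{-1}v+D|\theta|_A\big)=F(\theta,w).\tag{14}$$

If $|\theta|_A=0$, then $PB\theta=0$, and both $\Phi(t^*)$ and (14) equal $\theta^\top u_0$. □

**Lemma 3** *Fix $\rho\in(0,1)$, and let $W$ be a Euclidean space of dimension $p'=p-O(1)$. There are unit vectors $\omega_1,\dots,\omega_N\in W$, with $N=N_p$, that have the following property. Let $\iota$ be uniform on $\{1,\dots,N\}$, and suppose that, given $\iota$,*

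$$y\sim N\Big(\omega_\iota,\ \frac{1-\rho}{\rho p}I_W\Big).$$

*Then for every $\varepsilon>0$, we have $\mathbb P(\langle\omega_\iota,\tilde\omega\rangle>\rho+\varepsilon)\to0$, uniformly over randomized functions $\tilde\omega$ of $y$ with values in $\mathrm{conv}\{\omega_i\}$.*

*Proof.* Let $\nu(x)$ be the probability that a given coordinate of a uniform unit vector in $W$ is at least $x$. That coordinate has density proportional to $(1-x^2)^{(p'-3)/2}$, with a normalizing constant of order $\sqrt p$. Hence

$$p^{-1}\log\nu(x)\to\tfrac12\log(1-x^2),\tag{15}$$

locally uniformly for $x\in(0,1)$.

Put $x^\circ=\sqrt\rho+p^{-1/4}$ and $N=\lceil p/\nu(x^\circ)\rceil$. For now, draw the $\omega_i$ independently and uniformly from the unit sphere. Define

$$\hat y=y/|y|,\qquad x_i=\langle\omega_i,\hat y\rangle,\qquad\omega_i^\perp=\omega_i-x_i\hat y,\qquad x_*=\max_i|x_i| .$$

Let $\pi_i$ be the conditional probability that $\iota=i$, given $y$ and all the $\omega_j$. It is proportional to $\exp\big(p\rho|y|x_i/(1-\rho)\big)$, which is increasing in $x_i$.

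*Step 1: no vector is much better aligned with $y$ than the true one.* We have $\langle y,\omega_\iota\rangle=1+O_P(p^{-1/2})$ and $|y|^2=1/\rho+O_P(p^{-1/2})$. Hence $x_\iota=\sqrt\rho+O_P(p^{-1/2})$.

Given $(\iota,\omega_\iota,y)$, the other vectors are independent and uniform. By (15), $2N\nu(\sqrt\rho+\varepsilon)\to0$ for every small $\varepsilon>0$. A union bound gives $x_*\to\sqrt\rho$ in probability.

*Step 2: the posterior is diffuse.* The number of $i\ne\iota$ with $x_i\ge x^\circ$ is binomial with mean at least $p-1$, so it tends to infinity in probability. With high probability $x_\iota\le x^\circ$, and then each such $i$ has $\pi_i\ge\pi_\iota$. Thus $\pi_\iota\to0$ in probability, and

$$E\sum_i\pi_i^2=E\pi_\iota\to0 .$$

*Step 3: the posterior favors no direction orthogonal to $y$.* Consider the joint density of $(\omega_1,\dots,\omega_N,y)$ with respect to the uniform measures and Lebesgue measure. It is proportional to

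$$\sum_i\exp\Big(-\frac{p\rho\,|y-\omega_i|^2}{2(1-\rho)}\Big),$$

which depends only on $|y|$ and $x_1,\dots,x_N$. So, given $y$ and the $x_i$, the vectors $\omega_i^\perp$ are independent. Each is uniform on a centered sphere of radius at most one in $W\cap\hat y^\perp$. The $\pi_i$ are constant under this conditioning.

The matrix $\Xi=\sum_i\pi_i\,\omega_i^\perp(\omega_i^\perp)^\top$ therefore satisfies

$$E\|\Xi\|_F^2=E\sum_{i,j}\pi_i\pi_j\langle\omega_i^\perp,\omega_j^\perp\rangle^2\le E\sum_i\pi_i^2+\frac1{p'-1}\to0 .$$

*Step 4: fixing the vectors.* By Steps 1 and 3, $E\big[|x_*^2-\rho|+\|\Xi\|_F\big]\to0$. For each $p$, fix $\omega_1,\dots,\omega_N$ for which the conditional expectation of this quantity is at most its mean.

For any $\tilde\omega$ as in the statement,

$$\langle\omega_\iota,\tilde\omega\rangle=x_\iota\langle\hat y,\tilde\omega\rangle+\langle\omega_\iota^\perp,\tilde\omega\rangle .$$

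The first term is at most $x_*^2$, because $\tilde\omega$ is a convex combination of the $\omega_i$. Given $y$ and the randomization, the second term has second moment $\tilde\omega^\top\Xi\tilde\omega\le\|\Xi\|_F$. Neither bound involves $\tilde\omega$, so Markov's inequality completes the proof. □

### 7.2 Proof of Proposition 1

The portfolio $w_j$ depends on $Z$ only through $Zt_j$, and $ZQ_j$ is independent of $Zt_j$. In the holdout version, this is because they involve disjoint columns of $Z$. In the Gaussian version, it is because $\mathrm{Cov}(Zt',Zt)=\langle t',t\rangle\Omega$. Hence

$$E\big[|Q_jZ^\top w_j|^2\ \big|\ Zt_j\big]=\mathrm{tr}(Q_j)\,w_j^\top\Omega w_j\le n\|\Omega\||w_j|^2 .$$

With the convention $0/0=0$, it follows that

$$E\sum_{j\ge1}\frac{|Q_jZ^\top w_j|^2}{j^2|w_j|^2}\le2n\|\Omega\| .\tag{16}$$

Let $u_j=B^\top w_j$, and take $O$ from Lemma 1. Then

$$Y^\top w_j=\sqrt n\,\hat UOu_j+\sqrt n\,(U-\hat UO)u_j+Z^\top w_j .$$

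Substituting in (3) gives

$$|\hat u_j-Ou_j|\le\sigma_j^{-1}\big(\|U-\hat UO\|\,\|B\|\,|w_j|+|Q_jZ^\top w_j|\big).$$

Here $\|U-\hat UO\|\,\|B\|=O_P(1)$ and $\sigma_j\le1$. Together with (16), this shows that a single random variable $\zeta=O_P(1)$ satisfies, for all retained $j$,

$$|\hat u_j-Ou_j|+|w_j|\le\frac{2\zeta\kappa_j}{\sqrt p}\le\frac{\kappa_j^2+\zeta^2}{\sqrt p}.\tag{17}$$

Let $\mathcal L(\lambda)$ be the objective (4), and let $w(\lambda)=\sum_j\lambda_jw_j$. Then $s(w(\lambda))=|\sum_j\lambda_jOu_j|$. Let $\hat\lambda$ be the minimizer. Applying (17) twice shows that, for every $\lambda$,

$$s(w^{\rm CP})+|w^{\rm CP}|\le\mathcal L(\hat\lambda)+\frac{\zeta^2}{\sqrt p}\le\mathcal L(\lambda)+\frac{\zeta^2}{\sqrt p}\le s(w(\lambda))+\frac2{\sqrt p}\Big(\sum_j\lambda_j\kappa_j^2+\zeta^2\Big).\tag{18}$$

Now fix a valid probe $t_j$. By Lemma 1, $\sigma_j$ converges in probability to the smallest singular value of $Q_jU$, which is positive. So $j$ is retained with high probability.

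Let $w^\circ$ be the portfolio in A3. Projection is nonexpansive, so $|w_j-w^\circ|\le|Yt_j/p-w^\circ|$. Hence, with high probability,

$$\sqrt p\,|w_j|\le c_0(1+|t_j|).\tag{19}$$

Thus $\kappa_j=O_P(1)$. Taking $\lambda$ supported on $\mathcal J$ in (18) proves the first claim.

It also shows that $\mathcal L(\hat\lambda)=O_P(1)$, so $\sum_j\hat\lambda_j\kappa_j^2=O_P(\sqrt p)$. By Jensen's inequality,

$$|w^{\rm CP}|\le p^{-1/2}\sum_j\hat\lambda_j\kappa_j=O_P(p^{-1/4}).\qquad\square$$

### 7.3 Proof of Theorem 1

By separation, every nonempty compact convex set $\mathcal R\subset\mathbb R^q$ satisfies

$$\mathrm{dist}(0,\mathcal R)=\max\Big(0,\ \max_{|\theta|=1}\min_{u\in\mathcal R}\theta^\top u\Big).\tag{20}$$

Fix $\varepsilon\in(0,1)$. The vectors $t^*$ of Lemma 2 lie in a fixed ball of $\mathbb R^S$. Choose finitely many valid probes in this ball, indexed by $\mathcal J$, that form an $\varepsilon$-net of it. Choose also a finite $\varepsilon$-net of the unit sphere of $\mathbb R^q$. Neither net depends on $p$.

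For each $\theta$ in the second net, apply Lemma 2 to a minimizer of $F(\theta,\cdot)$ over the compact set $K^L$. With high probability,

$$\min_{j\in\mathcal J}\theta^\top B^\top w_j\le\Gamma_p+c_0\varepsilon$$

for all such $\theta$. By (19), the exposures $B^\top w_j$ with $j\in\mathcal J$ are bounded by $c_0$ with high probability. The inequality therefore extends to all unit $\theta$, with a larger $c_0$. By (20), with high probability,

$$\min\big\{s(w):w\in\mathrm{conv}\{w_j:j\in\mathcal J\}\big\}\le\max(0,\Gamma_p+c_0\varepsilon).$$

Since $\varepsilon$ is arbitrary, Proposition 1 gives (7).

If $\limsup_p\Gamma_p<0$, fix $\varepsilon$ so small that the right side is eventually zero. Proposition 1 then gives $s(w^{\rm CP})+|w^{\rm CP}|=O_P(p^{-1/2})$. The last claim follows from

$$\mathcal V(w)\le\|\Sigma_f\|s(w)^2+\|\Omega\||w|^2.\qquad\square$$

### 7.4 Proofs of Corollaries 1 and 2

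For Corollary 1, choose $L$ such that $w\in K^L$. Then $\Gamma_p\le\max_\theta F(\theta,w)$. This maximum is nonnegative, because $F(\theta,w)+F(-\theta,w)\ge0$. The first inequality of (8) now follows from (7).

For the second, apply the Cauchy–Schwarz inequality twice:

$$2\Delta(\theta,w)\le D|\theta|_A+|v|_{H^{-1}}|T\theta|_{H^{-1}}\le\big(D^2+|v|_{H^{-1}}^2\big)^{1/2}\big(|\theta|_A^2+|T\theta|_{H^{-1}}^2\big)^{1/2}=R|\theta|_T .$$

For Corollary 2, take $w=w_0-rPB\theta/p$ with $r>0$. Then $v=-rG\theta$, $R=r|\theta|_G$ and $D=r|\theta|_A$. By (14),

$$F(\theta,w)=\theta^\top B^\top w_0-r\,\theta^\top GH^{-1}G\theta .$$

The first term is bounded, by A1 and A3. The coefficient of $r$ is bounded away from zero, uniformly in $\theta$. A large fixed $r$, followed by a large fixed $L$, gives $\limsup_p\Gamma_p<0$. □

### 7.5 Proof of Theorem 2

We realize the profile in $\mathbb R^{q+1}$, identify the direction whose loss is most costly, and hide that direction among the vectors of Lemma 3.

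*Step 1: the direction to hide.* Since $R\ge|v|_{G^{-1}}$, there are a $(q+1)\times q$ matrix $\bar B$ and a vector $\bar x\in\mathbb R^{q+1}$ such that

$$\bar B^\top\bar B=G,\qquad \bar B^\top\bar x=v,\qquad |\bar x|=R.$$

Set

$$\Lambda=(I+\bar B\bar B^\top/\tau^2)^{-1}=I-\bar BH^{-1}\bar B^\top,\qquad f_1=\Lambda^{1/2}\bar B\theta,\qquad f_2=\Lambda^{1/2}\bar x .$$

Then $|f_1|=|\theta|_A$, $|f_2|=D$ and $\langle f_1,f_2\rangle=\theta^\top TH^{-1}v$. So the price of estimation is

$$\Delta=\tfrac12\big(|f_1||f_2|-\langle f_1,f_2\rangle\big)\ge0 .$$

In dimension $q+1\ge2$, this is the largest eigenvalue of $-\frac12(f_1f_2^\top+f_2f_1^\top)$. Write a corresponding eigenvector as $\Lambda^{-1/2}o$ with $|o|=1$, and put

$$b=\bar B^\top o,\qquad\xi=\langle\bar x,o\rangle,\qquad\rho=\frac{|b|^2}{|b|^2+\tau^2}.$$

Since $o^\top\Lambda^{-1}o=1/(1-\rho)$, the Rayleigh quotient at this eigenvector gives

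$$\Delta=-(1-\rho)\,\xi\,\theta^\top b .\tag{21}$$

*Step 2: the markets and the strategy.* Embed $o^\perp\subset\mathbb R^{q+1}$ isometrically in $e^\perp\subset\mathbb R^p$. Let $W$ be the orthogonal complement of its image within $e^\perp$, so that $\dim W=p-q-1$.

For a unit vector $\omega\in W$, let $E_\omega:\mathbb R^{q+1}\to e^\perp$ be the isometry that extends the embedding and sends $o$ to $\omega$. Define

$$B_\omega=eu_0^\top+\sqrt p\,E_\omega\bar B,\qquad w_\omega=e/p+E_\omega\bar x/\sqrt p .$$

Each pair $(B_\omega,w_\omega)$ has the given profile. Also, $B_\omega^\top B_\omega/p=u_0u_0^\top+G$ and $|w_\omega|^2=(1+R^2)/p$, so A1 and A3 hold.

If $\Delta=0$, take $N=1$, $B_1=B_\omega$ and $K=\{w_\omega\}$ for any $\omega$. Then (9) is immediate.

Otherwise, (21) shows that $b\ne0$ and $\xi\ne0$. Take $\omega_1,\dots,\omega_N$ from Lemma 3, and set

$$B_i=B_{\omega_i},\qquad K=\mathrm{conv}\{w_{\omega_1},\dots,w_{\omega_N}\}.$$

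The map $\omega\mapsto w_\omega$ extends to an injective affine map on $W$. Each $\tilde w\in K$ thus corresponds to a unique $\tilde\omega\in\mathrm{conv}\{\omega_i\}$. We have $E_\omega^\top E_{\omega'}=I-(1-\langle\omega,\omega'\rangle)oo^\top$. Together with (21), this gives

$$\theta^\top B_i^\top\tilde w=\theta^\top(u_0+v)+\Delta\,\frac{1-\langle\omega_i,\tilde\omega\rangle}{1-\rho}.\tag{22}$$

*Step 3: the information in the data.* In market $i$,

$$Y=Y_0+\sqrt p\,\omega_i(Xb)^\top+Z,$$

where $Y_0$ does not depend on $i$ and has columns orthogonal to $W$. Let $y$ be the orthogonal projection of $YXb/(\sqrt p\,|Xb|^2)$ onto $W$. Since $|Xb|^2=n|b|^2$, the vector $y$ is Gaussian with mean $\omega_i$ and covariance

$$\frac{\tau^2}{p|b|^2}I_W=\frac{1-\rho}{\rho p}I_W .$$

The remaining orthogonal components of $Y$ are independent of $y$, and their law does not depend on $i$. Every rule is therefore a randomized function of $y$. Since $F(\theta)=\theta^\top(u_0+v)+\Delta$, Lemma 3 and (22) give (9).

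Finally, a rule with values in $\mathrm{conv}(K\cup\{e/p\})$ can be written measurably as a convex combination of $e/p$ and a rule with values in $K$. The exposure of $e/p$ is $u_0$ in every market, which proves the last assertion. □

### 7.6 Proof of Corollary 3

For $q=1$, we have $GH^{-1}=\psi^2$, $A=G(1-\psi^2)$ and $D^2=R^2(1-\psi^2c^2)$. By (14),

$$F(1,w)=u_0-R\sqrt G\,g(c),\qquad F(-1,e/p)=-u_0<0 .$$

If $F(1,w)<0$, Theorem 1 gives part 1.

If $F(1,w)>0$, use the enlarged polytope of Theorem 2 with $\theta=1$. Given a rule, choose for each $p$ a market in which the probability in (9) is at most its average. Along these markets, $s(\tilde w)\ge\frac12\min\{F(1,w),u_0\}$ with high probability. Since $\mathcal V\ge\Sigma_fs^2$, part 2 follows. □

### 7.7 Proof of Theorem 3

In both cases, $\sqrt p\,|w|\le L$ on $K$ for a fixed $L$, and the eigenvalues of $B^\top B/p$ lie in a fixed compact subset of $(0,\infty)$ with high probability. The bounds in Lemma 1 and Proposition 1 depend on $B$ only through that compact set, so they apply conditionally on $B$.

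*Step 1: reduction to the posterior mean.* The matrix $\hat B=YX/n$ is sufficient for $B$, and the entries of $\hat B-B$ are independent $N(0,\tau^2)$. Let $M=E[B\mid Y]$. The rows of $B$ are independent given $Y$.

For any rule $\tilde w$, the expectation $E|(B-M)^\top\tilde w|^2$ is therefore at most $L^2\,\mathrm{tr}(G_0)/p$ in case (a). It is at most $p\,\mathrm{Var}(\beta)/m^2$ in case (b). Hence

$$B^\top\tilde w=M^\top\tilde w+o_P(1),\qquad s(\tilde w)\ge\mathrm{dist}(0,M^\top K)-o_P(1).\tag{23}$$

This applies in particular to $w^{\rm CP}$ and to each $w_j$.

We claim that for every $\varepsilon>0$ there is a finite set $\mathcal J$ of indices of valid probes such that, with high probability,

$$\min_{j\in\mathcal J}\theta^\top M^\top w_j\le\min_{w\in K}\theta^\top M^\top w+\varepsilon\quad\text{for all unit }\theta.\tag{24}$$

Given this claim, (20), (23) and Proposition 1 yield

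$$s(w^{\rm CP})=\mathrm{dist}(0,M^\top K)+o_P(1),\tag{25}$$

and optimality follows from (23).

*Step 2: large probes solve linear programs.* By (13), every $w\in K$ satisfies

$$\langle Yt_j,w-w_j\rangle\le p\langle w_j,w-w_j\rangle\le p|w|^2/4\le L^2/4 .$$

Let $\mathcal J$ index a finite 1-net, made of valid probes, of the ball of radius $r$ in $\mathbb R^n$. For $d\in\mathbb R^q$ with $|d|\le1$, choose $j\in\mathcal J$ with $|t_j+rXd/n|\le1$. Then $|Yt_j+r\hat Bd|\le\|Y\|$. So with high probability, simultaneously for all such $d$,

$$\langle\hat Bd,w_j\rangle-\min_{w\in K}\langle\hat Bd,w\rangle\le\frac1r\Big(\frac{L^2}4+\frac{2L\|Y\|}{\sqrt p}\Big)\le\frac{c_0}r.\tag{26}$$

*Step 3: case (a).* Here $M=B_0+(\hat B-B_0)\Psi$, where $\Psi=G_0(G_0+\tau^2I)^{-1}$ has norm at most one. The vector $B_0^\top w$ is constant on $K$. Thus (26), with $d=\Psi\theta$ and $r$ large, gives (24).

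*Step 4: case (b).* Here $M_i=\mu(\hat B_i)$, where $\mu(y)=E[\beta\mid y]$. This function is increasing, because $\mu'(y)=\mathrm{Var}(\beta\mid y)/\tau^2$.

Let $w^-$ put weight $1/m$ on the $m$ smallest entries of $\hat B$. It minimizes both $\hat B^\top w$ and $M^\top w$ over $K$. If $\hat B_{(m)}$ is the $m$th smallest entry, then every $w\in K$ satisfies

$$\hat B^\top(w-w^-)=\sum_i|\hat B_i-\hat B_{(m)}|\,|w_i-w_i^-| .$$

Fix $\eta>0$. The density of $y$ is at most $1/(\tau\sqrt{2\pi})$. By the Glivenko–Cantelli theorem, with high probability at most $p\eta/\tau$ entries of $\hat B$ lie within $\eta$ of $\hat B_{(m)}$.

On that event, $\hat B^\top(w-w^-)\le\eta^2$ implies

$$\sum_i|w_i-w_i^-|\le\eta+\frac{p\eta}{\tau m},$$

and hence $|w-w^-|^2\le c_0\eta/m$. Also, $|M|\le c_0\sqrt p$ with high probability. Thus, with high probability, for all $w\in K$,

$$\hat B^\top(w-w^-)\le\eta^2\quad\Longrightarrow\quad|M^\top(w-w^-)|\le c_0\sqrt\eta .\tag{27}$$

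The symmetric statement holds for the portfolio $w^+$ on the $m$ largest entries. Combining these with (26), for $d=\pm1$, small $\eta$ and large $r$, proves (24).

Finally, $M^\top K=[M^\top w^-,M^\top w^+]$. The variable $y$ has a positive continuous density, so its sample quantiles converge. The law of large numbers then gives $M^\top w^\pm\to\beta_\pm$, and (25) gives the stated limit.

If $\beta_-<0<\beta_+$, then (23) and (24) provide a fixed $\mathcal J$ whose portfolios have exposures of both signs with high probability. The minimum in Proposition 1 is then zero, so $\mathcal V(w^{\rm CP})=O_P(1/p)$. □

### 7.8 Proof of Proposition 2

*Step 1: the law of the loadings.* Let $\beta-\bar\beta$ have density $\frac12e^{-|x|}$, where the mean $\bar\beta$ is chosen below. Put

$$\psi^2=\frac{2}{2+\tau^2},\qquad \chi_\alpha=E[y-\bar\beta\mid y\le y_\alpha].$$

The density $f$ of $y$ satisfies $|f'|\le f$. Tweedie's formula [4], $\mu(y)=y+\tau^2f'(y)/f(y)$, therefore gives $\beta_--\bar\beta\le\chi_\alpha+\tau^2$.

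As $\alpha\to0$, we have $\chi_\alpha\to-\infty$. So we can fix $\alpha$ such that $\beta_--\bar\beta<\psi^2\chi_\alpha$. Neither side depends on $\bar\beta$, so we can then fix $\bar\beta>0$ such that

$$\beta_-<0<\bar\beta+\psi^2\chi_\alpha .\tag{28}$$

Since $\beta_+\ge\bar\beta>0$, Theorem 3 gives $\mathcal V(w^{\rm CP})=O_P(1/p)$.

*Step 2: the JSE portfolio.* Let $(l_1,h)$ be the leading eigenpair of $YY^\top/n$, and let $\bar l$ be the mean of the other $n-1$ nonzero eigenvalues. Let $h_C$ be the projection of $h$ onto the span of $e$. The estimate of [6] is

$$\Sigma^{\rm JSE}=(l_1-\bar l)\,h^{\rm JSE}(h^{\rm JSE})^\top+\frac{n\bar l}{p}I,$$

where $h^{\rm JSE}$ is the unit vector along $c^{\rm JSE}h_C+(1-c^{\rm JSE})h$, and

$$c^{\rm JSE}=\frac{\bar l}{l_1(1-|h_C|^2)}.$$

By (12) and Lemma 1, $l_1/p\to E\beta^2+\tau^2$ and $\bar l/p\to\tau^2$ in probability. Moreover, $|\sqrt{l_1}\,h-\hat B|=o_P(\sqrt p)$ for a suitable sign of $h$. Hence $c^{\rm JSE}\to1-\psi^2$ in probability. Uniformly on $K$,

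$$w^\top\Sigma^{\rm JSE}w=c_0\big((1-\psi^2)\bar\beta+\psi^2\hat B^\top w\big)^2+o_P(1).$$

The expression in parentheses is smallest at $w^-$. There it converges to $\bar\beta+\psi^2\chi_\alpha$, which is positive by (28). It follows that $\hat B^\top(w^{\rm JSE}-w^-)=o_P(1)$.

By (27) and (23), $B^\top w^{\rm JSE}\to\beta_-$ in probability. Hence $\mathcal V(w^{\rm JSE})\to\Sigma_f\beta_-^2>0$ in probability. □
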